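# Approximation Thresholds for Maximal Ball-Shaped Ambiguity Sets Under Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how far the edge construction in the MAX-COV-BALL planner of Rose, Aggarwal, Jewison and How can be improved under process noise. The edge problem asks for the largest ball-shaped ambiguity set of Gaussian distributions that a memoryless affine controller is certified to steer into a goal ball. We use the triangle-inequality terminal certificate of their algorithm and assume a known margin of strict feasibility. We prove that approximating the radius within any constant factor is NP-hard, already for two timesteps and no state constraints. We then quantify the obstruction for instances that stay feasible at radius zero when the noise is multiplied by $1/\ell$, with $0<\ell<1$. If Euclidean norm constraints are allowed along the trajectory and P $\ne$ NP, the supremum of the polynomial-time approximation ratios is exactly
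$$\psi(\ell)=\frac{\sqrt{4-3\ell}-\sqrt\ell}{\sqrt{4-3\ell}+\sqrt\ell}.$$
If all path constraints are polytopic, as in MAX-COV-BALL, it lies between $\max\{\psi,0.9\phi\}$ and $\phi(\ell)=\min\{1-\ell,\,1/(1+\sqrt\ell)\}$. The guarantees hold in every dimension and for every horizon. They come from one semidefinite program followed by orthogonal projections.

## I. Introduction

A robot that must reach one goal from many uncertain starting conditions can store a tree of feedback controllers grown backwards from that goal. Each node is a set of distributions which the attached controller safely delivers to the parent node. Large nodes let a small tree answer many queries, so the central computation is to make each new node as large as possible.

MAXCOVAR [2] does this for nodes with a fixed mean. Rose et al. [1] introduce ball-shaped ambiguity sets, in which a distribution may trade covariance for displacement of its mean, and maximize their radius with MAX-COV-BALL. Their maximal coverage theorem assumes zero process noise. With noise, one gain must control both the shape matrix of the means and the covariance. They describe a lossless relaxation as intractable in general, without a lower bound, and choose the gain by optimizing a surrogate.

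Two neighboring problems are tractable. If the controller may remember past states, the design is convex in the closed-loop responses [3], [4], even under combined bounded and stochastic uncertainty [5]. If there is only one initial Gaussian, Kumagai and Oguri [6] show that this memory can be removed without loss. Neither result covers a memoryless controller serving a ball of distributions. We know of no earlier approximation guarantee or hardness result for that problem.

In this work, we show that its approximability is governed by the *noise load* $\ell$, the ratio of the actual noise amplitude to the largest amplitude that the edge tolerates at radius zero. Under the conventions of Section II-C, our contributions are:

- We prove that beating the ratio $\phi(\ell)$ by any fixed amount is NP-hard in the polytopic setting of [1]. If one norm constraint is added, the same holds for $\psi(\ell)$.
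- We give a polynomial-time algorithm, PROJ-BALL, whose ratio is arbitrarily close to $\psi(\ell)$, and to $\max\{\psi(\ell),0.9\phi(\ell)\}$ in the polytopic setting.
- With no complexity assumption, we show that $\psi(\ell)$ is the exact worst-case ratio between memoryless and history-dependent affine control when norm constraints are allowed.
- At every load, we give an instance on which exact optimization of the surrogate in [1] leads to radius zero, although the optimum is positive.

The lower bound makes the first control action signal to the second through a noisy channel, an idea that goes back to Witsenhausen [7]. Choosing the signal means maximizing a norm over a polytope. We obtain the hardness of that task by the known route through two-prover games [8], [9].

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms and $X^\dagger$ for the pseudoinverse. Fix a risk $\epsilon\in(0,1/2)$ and let $z=\Phi^{-1}(1-\epsilon)$ be the standard normal quantile. For $\ell\in(0,1)$, define $\psi$ and $\phi$ as in the abstract and put $h=1/\ell-1$. Direct substitution gives
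$$\psi=h(1-\psi)^2. \tag{1}$$

### B. Ambiguity Sets of Distributions

The ambiguity sets of [1] are
$$\mathcal P^{\rm BALL}(c,r)=\{\mathcal N(\mu,\Sigma):\|\mu-c\|+z\sqrt{\lambda_{\max}(\Sigma)}\le r\}.$$
For $k=0,\dots,N-1$, the dynamics and policy are
$$\mathbf x_{k+1}=A\mathbf x_k+B\mathbf u_k+D\mathbf w_k,\qquad \mathbf u_k=\bar{\mathbf u}_k+K_k(\mathbf x_k-\bar{\mathbf x}_k). \tag{2}$$
Here $A$ is nonsingular, and the $\mathbf w_k\sim\mathcal N(0,I_n)$ are independent of each other and of $\mathbf x_0$. The nominal state satisfies $\bar{\mathbf x}_0=\mu_{\mathcal I}$ and $\bar{\mathbf x}_{k+1}=A\bar{\mathbf x}_k+B\bar{\mathbf u}_k$.

A *signal* is a quantity $f=C[\mathbf x_k;\mathbf u_k]$, with the input omitted when $k=N$. Let $\mathbf w$ be the stacked noise. Under a given policy,
$$f=\bar f+F^0(\mathbf x_0-\mu_{\mathcal I})+F^w\mathbf w .$$
For an initial radius $r$, define
$$p(f)=r\|F^0\|,\qquad q(f)=z\|F^w\|.$$
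If the law of $\mathbf x_0$ lies in $\mathcal P^{\rm BALL}(\mu_{\mathcal I},r)$, the triangle inequality places the law of $f$ in $\mathcal P^{\rm BALL}(\bar f,p(f)+q(f))$. A deterministic initial state on the boundary attains this radius. We therefore consider *half-space constraints* on scalar signals and *ball constraints* on vector signals:
$$\bar f+p(f)+q(f)\le b, \tag{3}$$
$$\|\bar f-c\|+p(f)+q(f)\le b. \tag{4}$$
Condition (3) says that $\mathbb P(f\le b)\ge1-\epsilon$ for every initial distribution in the set. Condition (4) places the propagated set inside $\mathcal P^{\rm BALL}(c,b)$.

### C. Problem

**Problem II.1.** Maximize $r\ge0$ over policies (2), subject to a finite list of constraints (3) and (4). The list contains the facets of a bounded input polytope $\mathcal U$ at each $k<N$. It also contains the terminal ball constraint, with $f=\mathbf x_N$, $c=\mu_{\mathcal G}$ and $b=r_{\mathcal G}$.

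Let $r^*$ be the supremum. An instance is *polytopic* if the terminal constraint is its only ball constraint.

The MAX-COV-BALL problem [1, Problem III.2] is polytopic, with $\mathscr R_0=r^2I$. We use its terminal constraint in the form [1, Eq. (28)] that the algorithm certifies. Remark IV.1 treats the other forms. We include $p(f)$ in the input constraints, as safety requires. This term appears in [1, Problem V.1] but is missing from [1, Eq. (20)].

The noise enters the constraints only through $G=zD$.

**Definition II.1.** An instance has *load at most $\ell$* if some policy is feasible with $r=0$ after $G$ is replaced by $G/\ell$.

For complexity statements, $G$ and the remaining data are rational and $N$ is given in unary. Each instance comes with a rational $\kappa>0$ such that some policy meets every constraint at $r=0$ with slack $\kappa$. An algorithm has *ratio* $\alpha$ if it always returns a policy and a feasible radius $r\ge\alpha r^*$.

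**Problem II.2.** For fixed $\ell$, find the supremum $\alpha(\ell)$ of the ratios of polynomial-time algorithms on instances of load at most $\ell$. Find the corresponding supremum $\alpha_{\rm poly}(\ell)$ for polytopic instances.

Section III develops the algorithm, Section IV gives the lower bounds, and Section V gives examples of fixed dimension. Proofs are in the Appendix.

## III. PROJ-BALL: Constructing a Memoryless Edge Controller by Projection

We first allow memory and design against noise that is amplified by a factor $s$. Let $E_k$ be the matrix with $E_k\mathbf w=\mathbf w_k$.

**Problem III.1** (SDP($s$)). Maximize $r\ge0$ over $\bar{\mathbf u}_k$, $U_k^0$ and $U_k^w$, where $U_k^w$ vanishes on the noise blocks $j\ge k$, and
$$X_0^0=rI,\qquad X_{k+1}^0=AX_k^0+BU_k^0,$$
$$X_0^w=0,\qquad X_{k+1}^w=AX_k^w+BU_k^w+sGE_k.$$
Each constraint of Problem II.1 is imposed with $p(f)$ and $q(f)$ replaced by the norms of
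$$Y^0=C[X_k^0;U_k^0],\qquad Y^w=C[X_k^w;U_k^w].$$

This is the standard response parameterization [3]–[5], and it is a semidefinite program. Let $R(s)$ be its value. Let $r^{\rm mem}$ be the value of Problem II.1 when $\mathbf u_k$ may be any affine function of $\mathbf x_0,\dots,\mathbf x_k$.

**Lemma III.1.** *We have $r^*\le r^{\rm mem}\le R(1)$. If the load is at most $\ell$ and $1\le s\le1/\ell$, then*
$$R(s)\ge\frac{1-\ell s}{1-\ell}\,R(1).$$

We next remove the memory. Given a feasible point of SDP($s$) and a weight $\nu>0$, put
$$X_k=[X_k^0,\ \nu X_k^w],\qquad U_k=[U_k^0,\ \nu U_k^w],\qquad W_k=[0,\ \nu sGE_k].$$
Keep the nominal inputs and define the gains by
$$\hat X_0=X_0,\qquad K_k=U_k\hat X_k^\dagger,\qquad \hat X_{k+1}=(A+BK_k)\hat X_k+W_k. \tag{5}$$

The construction in [6] regresses the history-dependent input on the history-dependent state. Recursion (5) regresses it on the state of the new closed loop. As a result, each signal undergoes just one projection, however long the horizon.

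**Lemma III.2.** *The orthogonal projector $\Pi_k=\hat X_k^\dagger\hat X_k$ satisfies $\hat X_k=X_k\Pi_k$ and, for $k<N$, $K_k\hat X_k=U_k\Pi_k$.*

A projection can move part of a response from $p$ to $q$, or from $q$ to $p$. Shrinking the radius and the noise pays for this transfer.

**Lemma III.3.** *Let $\rho,\sigma\in(0,1)$, and take a feasible point of SDP($1/\sigma$) with radius $r>0$. Suppose that either*

*(a) $\rho\sigma\le4(1-\rho)(1-\sigma)$, or*

*(b) the instance is polytopic and $\rho\sigma\le4\min\{(1-\sigma)\sqrt{1-\rho},\ (1-\rho)\sqrt{1-\sigma}\}$.*

*In case (a), let $\nu=2(1-\sigma)/\rho$. In case (b), let $\nu$ be the point of*
$$[\nu_-,\nu_+]=\left[\frac{\sigma}{2\sqrt{1-\rho}},\ \frac{2\sqrt{1-\sigma}}{\rho}\right]$$
*nearest to $\|X_N^0\|/\|X_N^w\|$, with $\nu=\nu_+$ if $X_N^w=0$. Then the policy (5) is feasible for Problem II.1 with radius $\rho r$.*

**Algorithm 1** (PROJ-BALL)

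*Input:* an instance of load at most $\ell$, and constants $\rho$ and $\sigma>\ell$ satisfying (a) or (b).

1. Solve SDP($1/\sigma$), obtaining the radius $r$.
2. Choose $\nu$ as in Lemma III.3.
3. Compute the gains by (5).
4. Return the policy and the radius $\rho r$.

**Theorem III.1** (Guarantee). *Fix $\ell\in(0,1)$ and $\delta>0$. With suitable constants, Algorithm 1 can be implemented in polynomial time so that it returns a feasible radius of at least $(\psi(\ell)-\delta)R(1)$ on every instance of load at most $\ell$. On polytopic instances, another choice of constants gives $(0.9\phi(\ell)-\delta)R(1)$. If all steps are performed exactly, both bounds hold with $\delta=0$.*

## IV. Lower Bounds for Maximal Ball-Shaped Ambiguity Sets

**Theorem IV.1** (Hardness). *Fix $\ell\in(0,1)$ and a sufficiently small $\delta>0$. For instances with $N=2$, time-invariant data and load at most $\ell$, it is NP-hard to distinguish $r^*\ge1$ from*

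*(a) $r^*\le\phi(\ell)+\delta$, on polytopic instances without state constraints;*

*(b) $r^*\le\psi(\ell)+\delta$, when one ball constraint on three state and input coordinates is also imposed at $k=0,1$.*

*In particular, unless P $=$ NP, no polynomial-time algorithm has a positive constant ratio on all polytopic instances.*

Together with Theorem III.1, this gives our answer to Problem II.2.

**Theorem IV.2** (Threshold). *If P $\ne$ NP, then for every $\ell\in(0,1)$,*
$$\alpha(\ell)=\psi(\ell),\qquad \max\{\psi(\ell),0.9\phi(\ell)\}\le\alpha_{\rm poly}(\ell)\le\phi(\ell).$$
*Consequently, $1-\alpha_{\rm poly}(\ell)\sim\sqrt\ell$ as $\ell\to0$, and $\alpha_{\rm poly}(\ell)\sim1-\ell$ as $\ell\to1$.*

Theorem IV.1 rests on three lemmas. The first is a convenient form of the hardness of norm maximization, for which we claim no novelty.

**Lemma IV.1.** *Fix a rational $\eta\in(0,1)$. Consider a rational matrix $M$ and a bounded rational polytope $\mathcal S\ni0$, given by inequalities together with a strictly feasible point, such that $\|Mg\|\le2\eta^{-2}$ on $\mathcal S$. It is NP-hard to distinguish the following cases:*

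- *YES: some $g^*\in\mathcal S$ has $\|Mg^*\|\ge\eta^{-2}$.*
- *NO: every $g\in\mathcal S$ has $\|Mg\|\le\eta^2$.*

We turn $(M,\mathcal S)$ into a steering problem. The state consists of scalars $y_1,\dots,y_6$ and a vector $y_7$. The input is $(u,v,g)$, with $u$ and $v$ scalar. Set $\gamma=\eta^4$. Writing the noise coefficients as entries of $G$, the dynamics are
$$\begin{aligned}
y_1^+&=\gamma^2y_3, & y_2^+&=\gamma(y_1+dw_2), & y_3^+&=y_2/\gamma-u,\\
y_4^+&=y_5/\gamma+\beta v, & y_5^+&=\gamma^2y_4, & y_7^+&=\gamma(y_7+Mg+w_7),
\end{aligned}\tag{6}$$
with $y_6^+$ given in Table I. The matrix $A$ is a scaled permutation, so it is nonsingular.

Take $N=2$ and $\mu_{\mathcal I}=0$. The goal center has $y_4=e$ and all other coordinates zero. Finally, let
$$\mathcal U=\{|u|+|v|\le b+\eta,\ g\in\mathcal S\},\qquad r_{\mathcal G}=b_{\mathcal G}+\eta.$$

**Table I.** Three families of instances and their target ratios $\tau$.

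| Family | $\tau$ | $d$ | $\beta$ | $e$ | $b$ | $b_{\mathcal G}$ | $y_6^+$ |
|---|---|---|---|---|---|---|---|
| 1 | $1-\ell$ | $\ell$ | $dh$ | $dh$ | $1$ | $d/\ell$ | $\gamma y_6+dw_6$ |
| 2 | $\psi$ | $1-\psi$ | $dh$ | $dh$ | $1$ | $d/\ell$ | $\gamma y_6+dw_6$ |
| 3 | $\frac1{1+\sqrt\ell}$ | $\frac{\sqrt\ell}{1-\ell}$ | $\sqrt\ell$ | $1$ | $d/\ell$ | $1$ | $y_6$ |

Families 1 and 3 are polytopic. Family 2 also imposes (4) on $f=(u,v,\gamma y_3)$ at $k=0,1$, with center $0$ and radius $1+\eta$. Irrational constants are replaced by rationals within $\eta^2$. All error terms in the proofs absorb this change.

The second control action sees the sum of an initial deviation and a noise sample in $y_2$. To certify radius one, it must separate them. The first action can send the initial deviation through $y_7$, but this helps only if $\mathcal S$ contains a vector with large image under $M$. The input $v$ lets the controller exchange input margin for terminal margin.

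**Lemma IV.2.** *For small enough $\eta$, every instance above has load at most $\ell$ and an explicit margin $\kappa$. In the YES case, $r^*\ge1$.*

**Lemma IV.3.** *For small enough $\eta$, depending only on $\ell$ and $\delta$, the NO case gives $r^*\le\tau+\delta$.*

**Remark IV.1.** Our sharp constants refer to the terminal certificate (4). The impossibility of any constant ratio also holds for the less conservative terminal conditions in [1, Eq. (19)] and [1, Problem III.1], with policies (2).

## V. Examples

### A. The Cost of a Memoryless Controller

Deleting the channel $y_7$ gives examples that need no complexity assumption. They show that the lossless removal of memory in [6] does not extend from one Gaussian to a ball of Gaussians.

**Theorem V.1.** *Over instances of load at most $\ell$, the infimum of $r^*/r^{\rm mem}$ is $\psi(\ell)$. Over polytopic instances, it lies in $[\max\{\psi,0.9\phi\},\phi]$. Six states, two inputs and two timesteps suffice for both upper bounds.*

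### B. The Two-Stage Construction

The edge construction in [1] first maximizes $\lambda_{\min}(\Sigma_0)$ subject to safely steering the single distribution $\mathcal N(\mu_{\mathcal I},\Sigma_0)$ [1, Problem III.3]. It then fixes that policy and maximizes $r$. Consider $N=1$ and
$$A=\operatorname{diag}(1,\ell/2,1),\qquad B=\operatorname{diag}(1,1-\ell,1),\qquad G=\operatorname{diag}(0,0,\ell),$$
$$\mathcal U=\{|u_1|+|u_2|\le1,\ |u_3|\le2\},\quad \mu_{\mathcal I}=0,\quad \mu_{\mathcal G}=(0,1-\ell,0),\quad r_{\mathcal G}=1.$$

**Theorem V.2.** *For every $\ell\in(0,1)$, this instance has load at most $\ell$ and $r^*\ge(1-\ell)/(1-\ell/2)$. Every exact optimizer of the first stage certifies only $r=0$ in the second stage.*

This is consistent with the dominance over MAXCOVAR stated in [1], because their nodes also retain a MAXCOVAR set.

### C. Results and Conclusion

**Table II.** The bounds of Theorem IV.2, rounded.

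| Load $\ell$ | 0.01 | 0.1 | 1/3 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|---|
| $\alpha(\ell)$ | 0.904 | 0.718 | 0.500 | 0.382 | 0.092 | 0.0099 |
| $\alpha_{\rm poly}$, lower bound | 0.904 | 0.718 | 0.571 | 0.450 | 0.092 | 0.0099 |
| $\alpha_{\rm poly}$, upper bound | 0.909 | 0.760 | 0.634 | 0.500 | 0.100 | 0.0100 |

Unless P $=$ NP, noise at one percent of the tolerable amplitude already costs every polynomial-time algorithm about nine percent of the optimal radius in the worst case. PROJ-BALL approaches the best possible ratio when norm constraints are allowed, and 90% of it or more on polytopic instances. The exact value of $\alpha_{\rm poly}$ remains open. Our results concern a single edge under affine feedback, and we make no claim about nonlinear policies or the total coverage of a tree.

## Appendix

**Proof of Lemma III.1.** Take a feasible affine policy, with or without memory, and let $F^0,F^w$ be the responses of $\mathbf u_k$. Setting $U_k^0=rF^0$ and $U_k^w=zF^w$ gives a feasible point of SDP(1). In the same way, the policy in Definition II.1 gives a feasible point of SDP($1/\ell$) with $r=0$.

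The constraints are jointly convex in $s$ and the decision variables. Combine these two points with weight $(1-\ell s)/(1-\ell)$ on the first. The result is feasible for SDP($s$), which proves the bound. ∎

**Proof of Lemma III.2.** The identity $K_k\hat X_k=U_k\Pi_k$ follows from the definition of $K_k$. We prove $\hat X_k=X_k\Pi_k$ by induction. It holds at $k=0$ because $\hat X_0=X_0$.

Let $J_k$ be the coordinate projector onto noise block $k$. The matrices $X_k$, $U_k$ and $\hat X_k$ vanish on this block, while $W_k=W_kJ_k$. Thus $\Pi_kJ_k=0$, the sum $\Pi_k+J_k$ is an orthogonal projector, and
$$\hat X_{k+1}=(AX_k+BU_k)\Pi_k+W_k=X_{k+1}(\Pi_k+J_k).$$
The row space of $\hat X_{k+1}$ therefore lies in the range of $\Pi_k+J_k$. Hence $(\Pi_k+J_k)\Pi_{k+1}=\Pi_{k+1}$, and
$$\hat X_{k+1}=\hat X_{k+1}\Pi_{k+1}=X_{k+1}\Pi_{k+1}.\qquad∎$$

**Proof of Lemma III.3.** Fix a constrained signal $f$ at time $k$. Put $P=\|Y^0\|$, $Q=\|Y^w\|$ and $Y=[Y^0,\nu Y^w]$. Nominal values are unchanged, so it suffices to show that $p(f)+q(f)\le P+Q$ at radius $\rho r$.

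By (5) and Lemma III.2, the responses of $f$ under the new policy satisfy
$$[\,rF^0,\ (\nu/\sigma)zF^w\,]=Y\Pi_k=\tfrac12Y+\tfrac12Z,\qquad Z=Y(2\Pi_k-I).$$
The matrix $2\Pi_k-I$ is orthogonal, so $\|Z\|=\|Y\|\le\sqrt{P^2+\nu^2Q^2}$. Splitting $Z=[Z^0,Z^w]$ gives
$$2(p(f)+q(f))\le\rho P+\sigma Q+\rho\|Z^0\|+(\sigma/\nu)\|Z^w\|.$$
The last two terms sum to at most $\Lambda\|Z\|$. In general we may take $\Lambda=\Lambda_1:=\rho+\sigma/\nu$. For a scalar signal, Cauchy–Schwarz allows $\Lambda=\Lambda_2:=\sqrt{\rho^2+\sigma^2/\nu^2}$. It remains to show
$$\Lambda\sqrt{P^2+\nu^2Q^2}\le(2-\rho)P+(2-\sigma)Q. \tag{7}$$
For fixed $\Lambda$ and $\nu$, the pairs $(P,Q)$ satisfying (7) form a convex cone.

*Case (a).* We have $\nu\Lambda_1=2-\sigma$ and
$$\Lambda_1=\rho+\frac{\rho\sigma}{2(1-\sigma)}\le2-\rho.$$
So the cone contains $(0,1)$ and $(1,0)$, and hence every nonnegative pair.

*Case (b).* The hypothesis implies $\nu_-\le\nu_+$. The inequality $\nu\ge\nu_-$ gives $\Lambda_2\le2-\rho$, and $\nu\le\nu_+$ gives $\nu\Lambda_2\le2-\sigma$. This proves (7) for all scalar signals.

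For the terminal signal, take $\Lambda=\Lambda_1\le\sqrt2\Lambda_2$. The cone contains $(\nu,1)$, since
$$\sqrt2\,\nu\Lambda_1\le2\nu\Lambda_2\le(2-\rho)\nu+(2-\sigma).$$
There are three possibilities.

- If $P/Q\in[\nu_-,\nu_+]$, then $(P,Q)$ is a multiple of $(\nu,1)$.
- If $P/Q<\nu_-$, then $\nu=\nu_-$ and the hypothesis gives $\rho\nu\le2(1-\sigma)$. The cone contains $(0,1)$, and therefore $(P,Q)$.
- If $P/Q>\nu_+$ or $Q=0$, then $\nu=\nu_+$ and the hypothesis gives $\sigma/\nu\le2(1-\rho)$. The cone contains $(1,0)$, and therefore $(P,Q)$. ∎

**Proof of Lemma IV.1.** We use the Label Cover theorem [10], [11]. An instance consists of a bipartite graph on $V\cup V'$ in which all vertices of $V$ have the same positive degree, a label set $[L]$, and a map $\pi_{ij}:[L]\to[L]$ for each edge $(i,j)\in V\times V'$. A labeling $a$ satisfies this edge if $\pi_{ij}(a_i)=a_j$. For every $\zeta>0$ there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\zeta$ of the edges.

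Define $\mathcal S$ by the following inequalities, over all vertices, edges and labels:
$$g_{i,a}\ge0,\qquad\sum_ag_{i,a}\le1,\qquad g_{i,a}\le g_{j,\pi_{ij}(a)}.$$
It contains $0$. The point equal to $1/(4L)$ on $V$ and $1/(2L)$ on $V'$ has slack at least $1/(4L)$ in every inequality. Let $g_V$ be the restriction of $g$ to $V$. Always $\|g_V\|^2\le|V|$, and the indicator of a satisfying labeling attains equality.

Conversely, take $g\in\mathcal S$. Give $i\in V$ a label maximizing $g_{i,a}$. Label $j\in V'$ at random, choosing each $a$ with probability at least $g_{j,a}$. An edge at $i$ is then satisfied with probability at least $\max_ag_{i,a}\ge\sum_ag_{i,a}^2$. By regularity, some labeling satisfies a fraction at least $\|g_V\|^2/|V|$ of the edges.

Choose $\zeta=\eta^8/4$, and set $Mg=c\,g_V$ for a rational $c$ with $\eta^{-2}\le c\sqrt{|V|}\le2\eta^{-2}$. The two Label Cover cases become YES and NO. ∎

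**Proof of Lemma IV.2.** In this proof and the next, constants in $O(\cdot)$ depend only on $\ell$ and $\delta$. They do not depend on $(M,\mathcal S)$. Write $\xi=\mathbf x_0$, $\omega=w_2(0)$ and $\omega'=w_7(0)$, with time in parentheses. From (6),
$$\begin{aligned}
y_2(1)/\gamma&=\xi_1+d\omega, & \gamma y_3(1)&=\xi_2-\gamma u(0),\\
y_7(1)/\gamma&=\xi_7+Mg(0)+\omega', & \gamma y_4(1)&=\xi_5+\gamma\beta v(0),\\
y_3(2)&=\xi_1+d\omega-u(1), & y_4(2)&=\gamma\xi_4+\beta v(1).
\end{aligned}\tag{8}$$

All policies in this proof have $r\le1$, $u(0)=v(0)=0$, and constant $v(1)$ and $g(1)$. The terminal coordinates $y_1,y_2,y_5,y_7$ then contribute $O(\eta^2)$ to each term of (4), because $\gamma\|Mg\|\le2\eta^2$ on $\mathcal S$. So does the term $\gamma\xi_4$. All values below are stated up to $O(\eta^2)$, which the allowance $\eta$ in the constraints absorbs.

*Load and margin.* Take $r=0$ and noise $G/\ell$, and hold $g$ at the strictly feasible point.

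- In families 1 and 2, use $u(1)=0$ and $v(1)=1$. The input constraint and the additional ball constraint have value $1$. The terminal offset is $0$, and $q(\mathbf x_2)=d/\ell=b_{\mathcal G}$.
- In family 3, use $u(1)=y_2(1)/\gamma$ and $v(1)=0$. Then $q(u(1))=d/\ell=b$. The terminal offset is $1=b_{\mathcal G}$, and $q(\mathbf x_2)=0$.

Thus the load is at most $\ell$. Reducing the noise to $G$ does not reduce any slack. We may take $\kappa$ to be the smaller of $\eta/2$ and the slack of the given point of $\mathcal S$.

*The YES case.* Take $r=1$, $g(0)=g^*(1+\xi_1)/2$ and $g(1)=0$. These inputs lie in $\mathcal S$ whenever $\|\xi\|\le1$. At time 1, the controller can form
$$\hat\xi=\frac{2\langle Mg^*,y_7(1)\rangle}{\gamma\|Mg^*\|^2}-1=\xi_1+\frac{2\langle Mg^*,\xi_7+\omega'\rangle}{\|Mg^*\|^2}.$$
The error $\hat\xi-\xi_1$ has nominal value zero and $p,q\le2\eta^2$.

In families 1 and 2, use $u(1)=\hat\xi$ and $v(1)=0$. The input constraint has value $1$. At time 1 the additional ball signal is $(\xi_1,0,\xi_2)$ up to the error, so its constraint also has value $1$. At time 0 its value is $\gamma$. The terminal offset is $dh$ and $p(\mathbf x_2)=0$. The terminal noise responses $d\omega$ and $dw_6(1)$ are orthogonal, so $q(\mathbf x_2)=d$. The total is $dh+d=b_{\mathcal G}$.

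In family 3, use $u(1)=y_2(1)/\gamma-\hat\xi$ and $v(1)=1/\sqrt\ell=dh$. The input constraint has value $dh+d=b$. The terminal offset and $q(\mathbf x_2)$ are $0$. The remaining terminal responses are $\xi_1$ and $\xi_6$, so $p(\mathbf x_2)=1=b_{\mathcal G}$. ∎

**Proof of Lemma IV.3.** Decreasing $r$ preserves feasibility, so it suffices to rule out a feasible policy with $r=\tau+\delta$. Suppose one exists. We write $\lesssim$ for an inequality that holds up to an additive $O(\eta)$.

At time 0, the input lies in $\mathcal U$ for all $\|\xi\|\le r$. Hence $p(u(0))$ and $p(v(0))$ are $O(1)$. In the NO case we also have $p(Mg(0))\le\eta^2$.

Let $\theta=|\bar v(1)|$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma\bar v(1)=\theta$. Average the constraints on $u+\varsigma v$ and $-u+\varsigma v$ at time 1. The triangle inequality gives
$$\theta+p(u(1))+q(u(1))\le b+\eta. \tag{9}$$

The policy is memoryless. By (8), there are coefficients $\lambda,a_1,a_2$ and a vector $a_3$ such that
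$$u(1)=\lambda(\xi_1+d\omega)+a_1(\xi_2-\gamma u(0))+a_2(\xi_5+\gamma\beta v(0))+a_3^T(\xi_7+Mg(0)+\omega')+\chi,$$
where $\chi$ is affine in $\xi_3,\xi_4,\xi_6$ and $w_6(0)$.

The coefficient of $\omega'$ shows that $\|a_3\|\le q(u(1))=O(1)$. The gradient of $u(1)$ with respect to $(\xi_1,\xi_2,\xi_5)$ is therefore $(\lambda,a_1,a_2)+\Delta$, where
$$\|\Delta\|\le O(\gamma)\|(a_1,a_2)\|+O(\eta^2).$$
This gradient has norm at most $p(u(1))/r=O(1)$. For small $\eta$, it follows that $(a_1,a_2)=O(1)$ and $\Delta=O(\eta^2)$. Reading off the coefficients of $\xi_1$ and $\omega$ in $u(1)$ and $y_3(2)$, we obtain
$$r|\lambda|\lesssim p(u(1)),\quad d|\lambda|\le q(u(1)),\quad r|1-\lambda|\lesssim p(\mathbf x_2),\quad d|1-\lambda|\le q(\mathbf x_2). \tag{10}$$
The coordinate $y_4(2)$ makes the terminal offset at least $e-\beta\theta$, so
$$e-\beta\theta+p(\mathbf x_2)+q(\mathbf x_2)\lesssim b_{\mathcal G}. \tag{11}$$

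In families 1 and 2, the coordinate $y_6$ forces $q(\mathbf x_2)\ge d$. Since $e+d=b_{\mathcal G}$, (10) and (11) give
$$r|1-\lambda|\lesssim dh\,\theta. \tag{12}$$
We now use $|\lambda|+|1-\lambda|\ge1$ in each family.

*Family 1.* Here $r+d=1+\delta$, so (9) and (10) give $(1+\delta)|\lambda|\lesssim1-\theta$. Also $dh=\tau$ and $r/\tau\ge1+\delta$, so (12) gives $(1+\delta)|1-\lambda|\lesssim\theta$. Adding yields $1+\delta\lesssim1$.

*Family 2.* By (8), $p(\gamma y_3(1))\ge r-O(\gamma)$. The additional ball constraint therefore gives $\theta+r+d|\lambda|\lesssim1$, that is,
$$d|\lambda|\lesssim d-\delta-\theta.$$
By (1), $dh=\psi/d\le r/d$, so (12) gives $d|1-\lambda|\lesssim\theta$. Adding yields $d\lesssim d-\delta$.

*Family 3.* Now $y_6$ forces $p(\mathbf x_2)\ge r$. Then (10) and (11) give
$$r+d|1-\lambda|\lesssim\sqrt\ell\,\theta.$$
Since $\tau+d=1/(1-\ell)$, we have $\sqrt\ell(\tau+d)=d$ and $\sqrt\ell\,b=\tau+d$. Multiplying (9) by $\sqrt\ell$ and using (10) gives
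$$\sqrt\ell\,\theta+d|\lambda|\lesssim\tau+d.$$
Adding yields $r+d\lesssim\tau+d$.

In every family $\delta\le O(\eta)$, which is false for small enough $\eta$. ∎

**Proof of Remark IV.1.** Both alternative terminal conditions follow from (4). Both imply $p(\mathbf x_N)+q(\mathbf x_N)\le r_{\mathcal G}$, as is seen by considering opposite deterministic initial states on the boundary of the ball.

Modify family 1 by taking $d=2$, $\beta=e=0$ and $b_{\mathcal G}=2/\ell$. The policies of Lemma IV.2 remain feasible. In the NO case, suppose $r=4h+\delta$ is feasible. Then (9) and (10) give $|\lambda|\lesssim1/2$. The terminal condition gives $r|1-\lambda|+2\lesssim2/\ell$, and so $r\lesssim4h$. This is a contradiction for small $\eta$. The resulting ratio $4h+\delta$ is arbitrarily small when $\ell$ is near $1$ and $\delta$ is near $0$. ∎

**Proof of Theorem III.1.** By Lemmas III.1 and III.3, exact execution returns a radius of at least $\Gamma R(1)$, where
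$$\Gamma=\rho\,\frac{1-\ell/\sigma}{1-\ell}=\rho\left(1-\frac{1/\sigma-1}{h}\right).$$

*General instances.* Choose
$$\rho=\frac{2\psi}{1+\psi},\qquad\sigma=\frac{2(1-\psi)}{2-\psi}.$$
Condition (a) holds with equality. By (1), $(1/\sigma-1)/h=(1-\psi)/2$. Hence $\Gamma=\psi$.

*Polytopic instances.* We use condition (b) on three ranges of $\ell$.

- For $\ell\le1/9$, take $(\rho,\sigma)=(0.9,1/3)$. Condition (b) reads $0.3\le0.4\sqrt{2/3}$, which holds. Since $3\ell\le\sqrt\ell$,
$$\Gamma=0.9\,\frac{1-3\ell}{1-\ell}\ge\frac{0.9}{1+\sqrt\ell}.$$

- For $1/9\le\ell\le1/2$, take $\rho=\sigma=0.73$. Condition (b) reads $0.73^2\le4(0.27)^{3/2}$, which holds. Here $(1-\ell)\Gamma=0.73-\ell$ and $(1-\ell)\phi=\min\{1-\sqrt\ell,(1-\ell)^2\}$. The concave function $0.73-\ell-0.9(1-\sqrt\ell)$ is positive at $1/9$ and $0.36$. The concave function $0.73-\ell-0.9(1-\ell)^2$ is positive at $0.36$ and $1/2$. Hence $\Gamma\ge0.9\phi$.

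- For $\ell\ge1/2$, take $\sigma=(1+\ell)/2$ and $\rho=0.9(1-\ell^2)$, so that $\Gamma=0.9(1-\ell)$. Since $\rho\le\sigma$, condition (b) reduces to $0.81\sigma^4\le0.1+0.9\ell^2$. As $\sigma^2\le(1+\ell^2)/2$, it suffices to prove $0.81(1+\ell^2)^2/4\le0.1+0.9\ell^2$. This holds at $\ell^2=1/4$ and $\ell^2=1$, and between them by convexity in $\ell^2$.

*Running time.* Decrease $\rho$ and $\sigma$ slightly to rational constants. This preserves (a) or (b), keeps $\sigma>\ell$, and changes $\Gamma$ arbitrarily little. Let $s=1/\sigma$. Below, "poly" denotes polynomials in the input length.

The feasible set of SDP($s$) lies in a ball of radius $2^{\rm poly}$. Indeed, the bounded polytope $\mathcal U$ bounds $\bar{\mathbf u}_k$, $U_k^0$ and $U_k^w$. The terminal constraint then bounds $r\|A^N\|$, and $A^N$ is a nonzero rational matrix.

Combining the strictly feasible policy with the policy of Definition II.1 gives a point of SDP($s$) with slack $\kappa(1-\ell s)/(1-\ell)$. So the feasible set also contains a ball of radius $2^{-\rm poly}$. For such convex sets, the ellipsoid method finds a point within $\varepsilon$ of feasibility and optimality in time polynomial in the input length and $\log(1/\varepsilon)$ [12]. Apply it after tightening the constraints by $2^{-\rm poly}$. This gives a rational feasible point with $r\ge(1-\delta/2)R(s)\ge2^{-\rm poly}$ and slack $2^{-\rm poly}$.

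To evaluate (5) in finite precision, replace $G$ by $[G,\varepsilon I]$, with zero input response to the new noise. Lemmas III.2 and III.3 do not require $G$ to be square. A suitable $\varepsilon=2^{-\rm poly}$ uses at most half the slack, and a policy feasible for the enlarged noise is feasible for $G$.

Now $\hat X_k\hat X_k^T\succeq2^{-\rm poly}I$, and Lemma III.2 gives $\|\hat X_k\|\le\|X_k\|\le2^{\rm poly}$. Each step of (5) is thus $2^{\rm poly}$-Lipschitz within distance $2^{-\rm poly}$ of its exact argument. The constraints obey a similar bound as functions of the gains. Since $N$ is unary, polynomially many digits for $\nu$ and the iterates keep the total error below the remaining slack. ∎

**Proof of Theorems IV.1 and IV.2.** Fix $\eta$ small enough for Lemmas IV.2 and IV.3. The construction (6) takes polynomial time, so Lemma IV.1 makes it NP-hard to distinguish $r^*\ge1$ from $r^*\le\tau+\delta$. Families 1 and 3 give part (a), and family 2 gives part (b).

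An algorithm with ratio above $\tau+\delta$ would distinguish the two cases by the radius it returns. Since $\phi(\ell)\to0$ as $\ell\to1$, no positive constant ratio is possible. Letting $\delta\to0$ gives the upper bounds of Theorem IV.2, and Theorem III.1 gives the lower bounds.

Finally, $1-\psi$ and $1-\phi$ are both asymptotic to $\sqrt\ell$ as $\ell\to0$. Both $\psi$ and $\phi$ are asymptotic to $1-\ell$ as $\ell\to1$. ∎

**Proof of Theorem V.1.** The lower bounds follow from the exact form of Theorem III.1 and $R(1)\ge r^{\rm mem}$.

For the upper bounds, delete $y_7$ and $g$ from each family. The load and margin arguments are unchanged. The proof of Lemma IV.3 applies without the term in $a_3$ and gives $r^*\le\tau+\delta$. A controller that remembers $\mathbf x_0$ can use the YES policies of Lemma IV.2 with $\hat\xi=\xi_1$, so $r^{\rm mem}\ge1$. Let $\delta\to0$. ∎

**Proof of Theorem V.2.** The constant input $(0,1,0)$ shows that the load is at most $\ell$. The constant input $(0,1/2,0)$ is strictly feasible at $r=0$.

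Take $K_0=\operatorname{diag}(-1,0,-1)$ and $\bar{\mathbf u}_0=(0,1-r,0)$ with $r\le1$. The input constraints hold, and the terminal constraint reads $(1-\ell)r+\ell r/2+\ell\le1$. This proves the bound on $r^*$.

For the first stage, put $t=z\sqrt{\lambda_{\min}(\Sigma_0)}$. Let $k_1$ be the first row of $K_0$, let $e_1=(1,0,0)$, and let $\theta$ be the absolute value of the second nominal input. Averaging input constraints as in (9), and using the terminal constraint, gives
$$\theta+t\|k_1\|\le1,\qquad(1-\ell)(1-\theta)+t\|e_1+k_1\|\le1.$$
Since $\|k_1\|+\|e_1+k_1\|\ge1$, adding yields $t\le1+\ell-\ell\theta$. The value $t=1+\ell$ is attained by
$$\Sigma_0=(t/z)^2I,\qquad\bar{\mathbf u}_0=0,\qquad K_0=\operatorname{diag}(-1/t,0,-1).$$

Every optimizer therefore has $\theta=0$ and $\|k_1\|<1$. Its terminal offset is at least $1-\ell$, and $A+BK_0\ne0$. The second stage requires
$$(1-\ell)+r\|A+BK_0\|+\ell\le1,$$
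which forces $r=0$. ∎

## References

[1] A. Rose, N. Aggarwal, C. Jewison and J. P. How. Efficient probabilistic planning with maximum-coverage distributionally robust backward reachable trees. arXiv:2510.04807, 2025.

[2] N. Aggarwal and J. P. How. SDP synthesis of maximum coverage trees for probabilistic planning under control constraints. 2024.

[3] A. Ben-Tal, S. Boyd and A. Nemirovski. Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. *Mathematical Programming* 107, 2006.

[4] P. J. Goulart, E. C. Kerrigan and J. M. Maciejowski. Optimization over state feedback policies for robust control with constraints. *Automatica* 42, 2006.

[5] G. Kotsalis, G. Lan and A. Nemirovski. Convex optimization for finite horizon robust covariance control of linear stochastic systems. arXiv:2007.00132, 2020.

[6] N. Kumagai and K. Oguri. On the optimality of Markovian policies for chance-constrained covariance steering. arXiv:2608.22589, 2026.

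[7] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control* 6, 1968.

[8] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming* 69, 1995.

[9] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry* 28, 2002.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[11] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[12] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
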